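\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A converse theorem with explicit degree bounds for data-driven safe control of polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when noisy samples of the input, state and state derivative of an unknown polynomial system certify that a polynomial feedback makes a set $\{h\le0\}$ invariant. The disturbance is bounded in Euclidean norm at each sample. Luppi, Bisoffi, De Persis and Tesi gave a sufficient condition based on an outer ellipsoid for the consistent models. We analyze a certificate with polynomial multipliers that uses the exact set of consistent models and exists whenever their condition holds. If $\{h=0\}$ is bounded, it exists if and only if every consistent model points strictly inward there. Our main result is that multipliers of degree $g(1+(2D+1)\sqrt{\kappa-1})$ then suffice. Here $g$ bounds the degree of $\dot h$, $D$ is at most the dimension of the consistent set, and $\kappa$ is the ratio of the largest to the smallest inward derivative. The number of samples does not enter. An example with $g=2$ shows that the order $D\sqrt\kappa$ is optimal for such certificates. For full-rank data whose consistent set has an interior point, degree $O(\alpha^{-1/2})$ loses at most a dilation of that set by $1+\alpha$, even if $\{h=0\}$ is unbounded. A sum-of-squares version of this bound holds when the models of the dilated set have sum-of-squares certificates of a common degree.
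\end{abstract}

\section{Introduction}

A safety specification asks that the state of a plant never leave a prescribed region. It is usually met by finding a subset of that region and a feedback that renders the subset invariant \cite{blanchini}. When the subset is $\{h\le 0\}$, it is enough that $h$ decrease strictly along the closed loop wherever $h=0$. For polynomial systems this can be checked by sum-of-squares (SOS) programming \cite{prajna,jarvis}.

If the plant is known only through noisy data, the decrease must hold for every model that could have generated them. Luppi, Bisoffi, De Persis and Tesi \cite{luppi} treated this problem under an instantaneous bound on the disturbance. They enclose the consistent models in a matrix ellipsoid, following \cite{tradeoffs}, and derive a polynomial matrix inequality that guarantees invariance \cite[Th.~1]{luppi}. The condition is only sufficient, and raising the degrees of its multipliers cannot undo the enclosure. Related work uses other outer approximations \cite{martin,huang} or extends sufficient safety conditions to systems with delays \cite{akbarzadeh}.

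A second line of work keeps the exact consistent set and removes the unknown parameters by convex duality. It was developed for polytopic noise in \cite{dai}, and applied to safety through density functions in \cite{zheng}. Closest to this paper is the work of Miller and Sznaier \cite{miller}, which covers semidefinite representable sets, including second-order cones. For a compact state set and a compact parameter set satisfying a Slater condition, they show that a strict inequality admits polynomial dual multipliers \cite[Th.~4.2]{miller}. These are obtained by approximating continuous multipliers, and the theorem gives no bound on their degree.

The degree determines the size of the semidefinite program, so one needs to know whether it grows with the number of samples or with their ill-conditioning. General effective Positivstellens\"atze \cite{nie,baldi} do not answer this. They require compactness, their constants depend on the constraints and hence on the data, and their multipliers involve the unknown parameters as extra variables. Degree bounds proportional to the square root of a condition number are known on special sets, such as the sphere \cite{fang} and the cube \cite{laurent}.

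\textit{Contribution.} We use the dual certificate of \cite[\S4.3]{miller} with one additional scalar multiplier, and prove the following.
\begin{enumerate}
\item A certificate exists whenever the hypotheses of \cite[Th.~1]{luppi} hold. If $\{h=0\}$ is bounded, a certificate exists exactly when all consistent models point strictly inward, with no rank or Slater condition.
\item Suppose that the inward derivatives of all consistent models lie between $c/\kappa$ and $c$ on $\{h=0\}$, for a polynomial $c$ that is positive there. Suppose also that $\{h=0\}$ is bounded or the consistent set has an interior point. Then degree $g(1+(2D+1)\sqrt{\kappa-1})$ suffices, where $g$ bounds the degrees of $\dot h$ and $c$, and $D$ is at most the dimension of the consistent set. The bound contains no other constant.
\item For every $D\ge2$ and $\kappa\ge64$ there is an instance with $g=2$ that requires degree at least $D\sqrt\kappa/8$.
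\item For full-rank data whose consistent set has an interior point, model-based SOS certificates of degree $k_0$ on its $(1+\alpha)$-dilation, $0<\alpha\le1$, yield a data-driven SOS certificate of degree $2k_0+3g(D+1)^{3/2}/\sqrt\alpha$. The set $\{h=0\}$ may be unbounded, and the exponent of $\alpha$ is optimal.
\end{enumerate}
The equivalence in item~1 is a modest extension of \cite{miller}. To our knowledge, items~2--4 are new.

The proofs write the multipliers as integrals over the boundary of a set of models. Two of the ingredients are borrowed. The divergence theorem underlies constructions of barycentric coordinates on convex sets \cite{ju,warren}, and extreme zeros of orthogonal polynomials govern the rates of several SOS hierarchies \cite{deklerk,lasserre,fang}.

\textit{Structure.} Section~\ref{sec:pre} collects the classical results that we need. Section~\ref{sec:data} describes the data and the certificates. Section~\ref{sec:main} proves the converse theorem and applies it to safe control. Section~\ref{sec:ex} derives the lower bounds from an example.

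\textit{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\ip{M}{\Theta}:=\operatorname{tr}(M^\top\Theta)$. Gradients are columns, $e_i$ is the $i$-th coordinate vector, and $\mathbf 1$ is the vector of ones.

\section{Preliminaries}\label{sec:pre}

Let $\Pi$ denote the real polynomials in $x\in\R^n$, and $\Sigma$ the sums of squares in $\Pi$.

\begin{definition}[SOS modulo $h$]
For $h\in\Pi$, let $\Sigma[h]:=\{s+\ell h: s\in\Sigma,\ \ell\in\Pi\}$. The subset obtained with $\deg s\le k$ and $\deg(\ell h)\le k$ is $\Sigma[h]_k$. The same symbols are used for symmetric matrix polynomials, with $s$ of the form $S^\top S$ and $\ell$ symmetric.
\end{definition}

These sets are convex cones, and their elements are nonnegative (or positive semidefinite) on $\{h=0\}$. In the scalar case, $\Sigma[h]_k\,\Sigma[h]_{k'}\subseteq\Sigma[h]_{k+k'}$.

\begin{fact}[Schm\"udgen \cite{schmudgen}]\label{f:sch}
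If $\{h=0\}$ is bounded, every polynomial that is strictly positive on it belongs to $\Sigma[h]$.
\end{fact}

\begin{fact}[Markov--Luk\'acs {\cite[Th.~1.21.1]{szego}}]\label{f:luk}
Let $f$ be a univariate polynomial that is nonnegative on $[a,b]$, $a<b$. If $\deg f\le 2p$, then $f=s_1+(t-a)(b-t)s_2$ with $s_1,s_2$ SOS of degrees at most $2p$ and $2p-2$. If $\deg f\le2p-1$, then $f=(t-a)s_1+(b-t)s_2$ with $s_1,s_2$ SOS of degree at most $2p-2$.
\end{fact}

\begin{fact}[Jacobi polynomials {\cite[Th.~3.3.1, (4.21.2)]{szego}}]\label{f:jac}
For integers $D,p\ge1$, the degree-$p$ polynomial
\[
P(t):={}_2F_1(-p,p+D;D;t)=1-\frac{p(p+D)}{D}\,t+\frac{p(p-1)(p+D)(p+D+1)}{2D(D+1)}\,t^2-\cdots
\]
is orthogonal to all polynomials of lower degree for the weight $t^{D-1}$ on $[0,1]$. All its zeros lie in $(0,1)$.
\end{fact}

\begin{fact}[Minkowski--Radon, see \cite{grunbaum}]\label{f:mink}
A $D$-dimensional compact convex set $\cC$ with centroid $\bar\Theta$ satisfies $-(\cC-\bar\Theta)\subseteq D(\cC-\bar\Theta)$.
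\end{fact}

\section{Consistent models and certificates of invariance}\label{sec:data}

The setting is that of \cite{luppi}. The plant is
\[
\dot x=\mathsf A Z(x)+\mathsf B W(x)u=\Theta_\star\phi(x,u),\qquad \phi(x,u):=\begin{bmatrix}Z(x)\\ W(x)u\end{bmatrix}\in\R^N,
\]
with $x\in\R^n$, $u\in\R^m$, known polynomials $Z$ and $W$, and unknown $\Theta_\star=[\mathsf A\ \ \mathsf B]\in\R^{n\times N}$. An experiment returns samples $\phi^j$ of $\phi(x,u)$ and $\dot x^j$ of the state derivative, with
\[
\dot x^j=\Theta_\star\phi^j+d^j,\qquad |d^j|^2\le\omega,\qquad j=0,\dots,T-1.
\]
The bound $\omega>0$ is known and the $d^j$ are not. The \emph{consistent models} form the convex set
\[
\cC:=\{\Theta\in\R^{n\times N}: |\dot x^j-\Theta\phi^j|^2\le\omega\text{ for all }j\}\ni\Theta_\star .
\]
It has an interior point if, for instance, $|d^j|^2<\omega$ for all $j$.

Let $\cM:=\{\sum_j\mu_j(\phi^j)^\top:\mu_j\in\R^n\}$. Its orthogonal complement consists of the matrices that annihilate every $\phi^j$. Hence $\cC=\hat\cC+\cM^\perp$, where $\hat\cC:=\cC\cap\cM$ is compact. We set
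\[
D:=\dim\hat\cC\le nN.
\]
The data have \emph{full rank} if the $\phi^j$ span $\R^N$. In that case $\cM=\R^{n\times N}$ and $\hat\cC=\cC$.

Given $h\in\Pi$ and a polynomial feedback $K$, define
\begin{gather*}
\cI:=\{x:h(x)\le0\},\qquad \cB:=\{x:h(x)=0\},\qquad \phi_K(x):=\phi(x,K(x)),\\
G(x):=\nabla h(x)\phi_K(x)^\top,\qquad v_\Theta(x):=-\ip{G(x)}{\Theta}.
\end{gather*}
We assume $\cB\ne\emptyset$, since invariance is otherwise trivial. Along $\dot x=\Theta\phi_K(x)$ we have $\dot h=-v_\Theta$. The property to be certified is that all consistent models point strictly inward:
\begin{equation}\label{inward}
v_\Theta(x)>0\qquad\forall x\in\cB,\ \forall\Theta\in\cC .
\end{equation}
It makes $\cI$ invariant for each consistent model. Indeed, if a solution from $\cI$ reached $\{h>0\}$, then $\dot h\ge0$ at its last previous visit to $\cB$. Moreover, a linear function that is positive on $\Theta_\star+\cM^\perp$ vanishes on $\cM^\perp$. Thus \eqref{inward} implies
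\begin{equation}\label{inM}
G(x)\in\cM\qquad\forall x\in\cB.
\end{equation}

The next lemma is standard conic duality. We include a proof because no Slater point is assumed.

\begin{lemma}\label{l:dual}
For every $M\in\cM$,
\[
\max_{\Theta\in\cC}\ip{M}{\Theta}=\inf\Big\{\sum_j\big(\mu_j^\top\dot x^j+\sqrt\omega|\mu_j|\big):\ \sum_j\mu_j(\phi^j)^\top=M\Big\}.
\]
\end{lemma}

\begin{proof}
Call the infimum $F(M)$. For $\Theta\in\cC$ we have $\mu_j^\top\Theta\phi^j\le\mu_j^\top\dot x^j+\sqrt\omega|\mu_j|$, so $\ip{M}{\Theta}\le F(M)$. Thus $F$ is finite on $\cM$, and it is sublinear. By the Hahn--Banach theorem, some $\Theta$ satisfies $\ip{\cdot}{\Theta}\le F$ on $\cM$ with equality at $M$. Evaluating at $\mu(\phi^j)^\top$ gives $\mu^\top(\Theta\phi^j-\dot x^j)\le\sqrt\omega|\mu|$ for all $\mu$ and $j$. Hence $\Theta\in\cC$.
\end{proof}

\begin{definition}[Certificate]
A \emph{certificate} for $(h,K)$ consists of $\eta,\beta_j\in\Pi$ and $\mu_j\in\Pi^n$, $j=0,\dots,T-1$, such that on $\cB$
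\begin{subequations}\label{cert}
\begin{align}
&\eta\ge0,\qquad |\mu_j|\le\beta_j\quad\forall j,\label{cert:a}\\
&\textstyle\sum_j\mu_j(\phi^j)^\top=\eta\,G,\label{cert:b}\\
&\textstyle\sum_j\big(\mu_j^\top\dot x^j+\sqrt\omega\,\beta_j\big)<0.\label{cert:c}
\end{align}
\end{subequations}
Its \emph{degree} is the largest degree of these polynomials.
\end{definition}

For comparison, we restate the hypotheses of \cite[Th.~1]{luppi} after taking Schur complements. They provide scalars $\tau_j\ge0$ and $\epsilon>0$, matrices $A_{\rm i}\succ0$ and $\bar\zeta\in\R^{N\times n}$, and polynomials $\ell$ and $\eta>0$, such that for all $\xi,x\in\R^n$ and $y\in\R^N$,
\begin{gather}
(y-\bar\zeta\xi)^\top A_{\rm i}(y-\bar\zeta\xi)-|\xi|^2\le Q(\xi,y):=\sum_j\tau_j\big[(y^\top\phi^j-\xi^\top\dot x^j)^2-\omega|\xi|^2\big],\label{src1}\\
\ell h+\epsilon+\phi_K^\top\bar\zeta\,\nabla h+\frac\eta2\phi_K^\top A_{\rm i}^{-1}\phi_K+\frac{|\nabla h|^2}{2\eta}\le0.\label{src2}
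\end{gather}
Bound $Q$ from below by \eqref{src1}, maximize over $y$, and apply \eqref{src2}. This gives
\begin{equation}\label{src3}
\eta\,\phi_K^\top y-\tfrac12Q(\nabla h,y)\le-\epsilon\eta<0\qquad\forall x\in\cB,\ \forall y\in\R^N.
\end{equation}

\section{Data-driven safe control with explicit degrees}\label{sec:main}

At each $x\in\cB$, property \eqref{inward} and Lemma~\ref{l:dual} provide multipliers. The difficulty is to make them polynomial in $x$ with low degree. The next identity does this for a polytope of models, and the resulting degree does not depend on the number of facets.

\begin{lemma}\label{l:div}
Let $\cP\subset\R^{n\times N}$ be a polytope of dimension $D\ge1$, and $\cV$ the linear space parallel to its affine hull. Let $F_i$ be its facets, $E_i\in\cV$ their outer unit normals, and $b_i$ the value of $\ip{E_i}{\cdot}$ on $F_i$. Let $c\in\Pi$ be nonzero, let $q$ be a univariate polynomial of degree at most $l$, with $l\ge1$, and put $r:=-Dq-tq'$. Define the polynomials in $x$
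\begin{equation}\label{weights}
w_i:=\int_{F_i}c^{\,l}q\Big(\frac{v_\Theta}{c}\Big),\qquad
\eta:=-\int_{\cP}c^{\,l-1}q'\Big(\frac{v_\Theta}{c}\Big),\qquad
R:=\int_{\cP}c^{\,l}r\Big(\frac{v_\Theta}{c}\Big),
\end{equation}
where $\Theta$ is integrated against $(D-1)$-dimensional or $D$-dimensional volume. Then, for all $x\in\R^n$ and all $\Theta'$ in the affine hull of $\cP$,
\begin{equation}\label{identity}
\eta\,v_{\Theta'}=R+\sum_iw_i\big(b_i-\ip{E_i}{\Theta'}\big).
\end{equation}
Moreover, $\sum_iw_iE_i$ is the orthogonal projection of $\eta G$ onto $\cV$.
\end{lemma}

\begin{proof}
By continuity we may fix $x$ with $c(x)\neq0$. Write $t=v_\Theta/c$, which is linear in $\Theta$. On the affine hull of $\cP$, the vector field $\Theta\mapsto c^lq(t)(\Theta-\Theta')$ has divergence
\[
Dc^lq(t)+c^{l-1}q'(t)(v_\Theta-v_{\Theta'})=-c^lr(t)-c^{l-1}q'(t)v_{\Theta'}.
\]
Its flux through $F_i$ is $w_i(b_i-\ip{E_i}{\Theta'})$, so the divergence theorem gives \eqref{identity}. Differentiating \eqref{identity} with respect to $\Theta'$ along $\cV$ gives the last claim.
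\end{proof}

We need $q$, $-q'$ and $r$ to be positive on the range of $v_\Theta/c$. This is a problem in one variable, in which the polytope appears only through $D$.

\begin{lemma}\label{l:uni}
Let $D,p\ge1$ be integers and let $\varepsilon\in(0,1)$ satisfy
\begin{equation}\label{epscond}
\frac1\varepsilon<1+\frac{p(p+D)}{D(D+1)}.
\end{equation}
There is a polynomial $q$ of degree at most $2p-1$ such that $q$, $-q'$ and $r=-Dq-tq'$ are strictly positive on $[\varepsilon,1]$.
\end{lemma}

\begin{proof}
Let $t_1\le\dots\le t_p$ be the zeros of $P$ in Fact~\ref{f:jac}, so that $P=\prod_i(1-t/t_i)$. Its coefficients of $t$ and $t^2$ give
\[
\frac1{t_1}\ge\frac{\sum_it_i^{-2}}{\sum_it_i^{-1}}=\frac{p(p+D)}{D}-\frac{(p-1)(p+D+1)}{D+1}=1+\frac{p(p+D)}{D(D+1)}.
\]
Hence $t_1<\varepsilon$. Let $\tilde P:=P/(t-t_1)$. Orthogonality gives $\int_0^1t^{D-1}(t-t_1)\tilde P^2\,dt=0$. For a small enough constant $r_0>0$, the polynomial
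\[
r:=(t-\varepsilon)\tilde P^2+r_0
\]
therefore satisfies $\int_0^1t^{D-1}r\,dt<0$. It has degree $2p-1$ and is positive on $[\varepsilon,1]$.

Define the polynomial $q(t):=-t^{-D}\int_0^tz^{D-1}r(z)\,dz$. Then $(t^Dq)'=-t^{D-1}r$, that is, $r=-Dq-tq'$. Since $q(1)>0$ and $t^Dq$ decreases on $[\varepsilon,1]$, we have $q>0$ there. Finally, $-tq'=r+Dq>0$ on the same interval.
\end{proof}

We can now prove the main result.

\begin{theorem}[Data-driven invariance condition and its converse]\label{th:main}
Let $h$ and $K$ be polynomial.
\begin{enumerate}
\item[(i)] If $(h,K)$ has a certificate, then \eqref{inward} holds. In particular, $\cI$ is invariant for the true closed loop.
\item[(ii)] If $(h,K)$ satisfies the hypotheses \eqref{src1}--\eqref{src2} of \cite[Th.~1]{luppi}, then it has a certificate.
\item[(iii)] Assume that $\cB$ is bounded or that $\cC$ has an interior point. Assume that, for some $c\in\Pi$ and $\kappa\ge1$,
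\begin{equation}\label{envelope}
0<c(x)/\kappa\le v_\Theta(x)\le c(x)\qquad\forall x\in\cB,\ \forall\Theta\in\cC,
\end{equation}
and let $g:=\max\{\deg G,\deg c\}$. For every integer $p\ge1$ with $p(p+D)>D(D+1)(\kappa-1)$, there is a certificate of degree at most $(2p-1)g$. In particular, there is one of degree at most
\begin{equation}\label{bound}
g\big(1+(2D+1)\sqrt{\kappa-1}\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\Theta\in\cC$ and $x\in\cB$, \eqref{cert} gives
\[
-\eta v_\Theta=\sum_j\mu_j^\top\Theta\phi^j\le\sum_j\big(\mu_j^\top\dot x^j+\sqrt\omega\beta_j\big)<0.
\]
Since $\eta\ge0$, it follows that $v_\Theta>0$.

(ii) Taking $\xi=0$ in \eqref{src1} shows that $V:=\sum_j\tau_j\phi^j(\phi^j)^\top\succeq A_{\rm i}\succ0$. Keep the $\eta$ of \eqref{src2}, write $\xi:=\nabla h$, and define the polynomials
\begin{gather*}
y:=V^{-1}\Big(\eta\phi_K+\sum_j\tau_j(\xi^\top\dot x^j)\phi^j\Big),\qquad z_j:=y^\top\phi^j-\xi^\top\dot x^j,\\
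\mu_j:=\tau_jz_j\xi,\qquad \beta_j:=\frac{\tau_j(z_j^2+\omega|\xi|^2)}{2\sqrt\omega}.
\end{gather*}
The arithmetic--geometric mean inequality gives \eqref{cert:a}. The choice of $y$ gives $\sum_j\tau_jz_j\phi^j=\eta\phi_K$, hence \eqref{cert:b}. Substituting $\xi^\top\dot x^j=y^\top\phi^j-z_j$ turns the left side of \eqref{cert:c} into $\eta\phi_K^\top y-\frac12Q(\xi,y)$, which is negative by \eqref{src3}.

(iii) Fix $\Theta_0$ in the relative interior of $\hat\cC$, and let $\cV\subseteq\cM$ be the linear space parallel to the affine hull of $\hat\cC$.

\emph{Step 1: directions along $\hat\cC$.} Suppose first that $D\ge1$. For $\delta>0$ choose a polytope $\cP$ with
\[
\hat\cC\subseteq\cP\subseteq\Theta_0+(1+\delta)(\hat\cC-\Theta_0).
\]
By \eqref{envelope}, $(1/\kappa-\delta)c\le v_\Theta\le(1+\delta)c$ on $\cB$ for all $\Theta\in\cP$. Replace $c$ by $(1+\delta)c$ and put $\varepsilon:=(1/\kappa-\delta)/(1+\delta)$, so that $v_\Theta/c\in[\varepsilon,1]$. For small $\delta$, the assumption on $p$ gives $\varepsilon\in(0,1)$ and \eqref{epscond}.

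Take $q$ from Lemma~\ref{l:uni}, and define $w_i,\eta,R$ by \eqref{weights} with $l:=2p-1$. Then $\deg w_i\le lg$ and $\deg\eta\le(l-1)g$. The polynomials $q$, $-q'$ and $r$ lie between two positive constants on $[\varepsilon,1]$. Hence there is a constant $C>0$ such that
\begin{equation}\label{compare}
0<w_i\le CR,\qquad 0<\eta c\le CR\qquad\text{on }\cB.
\end{equation}
If $D=0$, take $l=1$, $\eta=1$, $R=v_{\Theta_0}$ and no $w_i$. The conclusions of Lemma~\ref{l:div} and \eqref{compare} then hold trivially.

\emph{Step 2: directions orthogonal to $\hat\cC$.} This step is needed only if $\cV\ne\cM$. Then $\cC$ has no interior point, so $\cB$ is compact. For each element $E$ of an orthonormal basis of $\cM\cap\cV^\perp$, add to the list of triples $(E_i,b_i,w_i)$ the two triples
\[
\Big(\pm E,\ \ \pm\ip{E}{\Theta_0},\ \ \tfrac12\eta\,\big(\Lambda c\pm\ip{G}{E}\big)\Big).
\]
Here $\Lambda$ is so large that $\Lambda c>|\ip GE|$ on $\cB$. The new weights have degree at most $lg$, and they satisfy \eqref{compare} with a larger $C$. They add nothing to \eqref{identity} at $\Theta'=\Theta_0$, and each pair adds $\eta\ip GE E$ to $\sum_iw_iE_i$.

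In all cases, $\sum_iw_iE_i$ is now the projection of $\eta G$ onto $\cM$. By \eqref{inM}, and then by \eqref{identity} at $\Theta_0$,
\begin{equation}\label{farkas}
\sum_iw_iE_i=\eta G,\qquad\sum_iw_ib_i=-R\qquad\text{on }\cB.
\end{equation}
If the data have full rank, both equalities hold on all of $\R^n$.

\emph{Step 3: return to the data.} Each $E_i$ lies in $\cM$, and $\ip{E_i}{\Theta}\le b_i$ on $\hat\cC$ and hence on $\cC$. By \eqref{compare}, there is $\delta'>0$ with $\delta'\sum_iw_i<R$ on $\cB$. Lemma~\ref{l:dual} provides constant vectors $\mu_{ij}$ such that
\[
\sum_j\mu_{ij}(\phi^j)^\top=E_i,\qquad \hat b_i:=\sum_j\big(\mu_{ij}^\top\dot x^j+\sqrt\omega|\mu_{ij}|\big)\le b_i+\delta'.
\]
Set
\begin{equation}\label{mult}
\mu_j:=\sum_iw_i\mu_{ij},\qquad\beta_j:=\sum_iw_i|\mu_{ij}|.
\end{equation}
These polynomials have degree at most $lg$. Condition \eqref{cert:a} follows from \eqref{compare}, and \eqref{cert:b} from \eqref{farkas}. The left side of \eqref{cert:c} is
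\[
\sum_iw_i\hat b_i\le-R+\delta'\sum_iw_i<0.
\]
To obtain \eqref{bound}, take
\begin{equation}\label{pchoice}
p=1+\big\lfloor\sqrt{D(D+1)(\kappa-1)}\big\rfloor
\end{equation}
and use $2\sqrt{D(D+1)}\le2D+1$.
\end{proof}

The polytope and the integrals serve only in the proof. In computations, the multipliers are decision variables.

When $\cB$ is unbounded, a polynomial $c$ as in \eqref{envelope} can be obtained from a small margin in the models. Suppose that the data have full rank and $\cC$ has an interior point, so that $D=nN$. Let $\bar\Theta$ be the centroid of $\cC$, and define
\[
\cC(\alpha):=\bar\Theta+(1+\alpha)(\cC-\bar\Theta).
\]
By the triangle inequality, every model in $\cC(\alpha)$ is consistent with the data for the disturbance radius $(1+2\alpha)\sqrt\omega$.

\begin{lemma}\label{l:dil}
In this situation, let $0\le\delta<\alpha$, $c:=(D+1)v_{\bar\Theta}$ and $\varepsilon:=\frac{\alpha-\delta}{(1+\alpha)(D+1)}$. For every $\Theta\in\cC(\delta)$, each of $v_\Theta-\varepsilon c$ and $c-v_\Theta$ is a positive multiple of $v_{\Theta'}$ for some $\Theta'\in\cC(\alpha)$.
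\end{lemma}

\begin{proof}
The model $\Theta'=\bar\Theta+\frac{1+\alpha}{1+\delta}(\Theta-\bar\Theta)$ lies in $\cC(\alpha)$ and has $v_{\Theta'}=\frac{1+\alpha}{1+\delta}(v_\Theta-\varepsilon c)$. The model $\Theta'=\bar\Theta-(\Theta-\bar\Theta)/D$ lies in $\cC(\delta)\subseteq\cC(\alpha)$ by Fact~\ref{f:mink}, and has $v_{\Theta'}=(c-v_\Theta)/D$.
\end{proof}

For $\kappa=(D+1)(1+1/\alpha)$ and $\alpha\in(0,1]$, the choice \eqref{pchoice} satisfies
\begin{equation}\label{alphadeg}
2p-2\le2\sqrt{D(D+1)\kappa}\le3(D+1)^{3/2}/\sqrt\alpha.
\end{equation}

\begin{corollary}[Exactness]\label{cor}\leavevmode
\begin{enumerate}
\item[(i)] If $\cB$ is bounded, then $(h,K)$ has a certificate if and only if \eqref{inward} holds.
\item[(ii)] Let $\cB$ be bounded and the data have full rank. Then $(h,K)$ has a certificate for some polynomial $K$ if and only if, for each $\Theta\in\cC$ and $x\in\cB$, some $u\in\R^m$ gives $\nabla h(x)^\top\Theta\phi(x,u)<0$.
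\item[(iii)] Let the data have full rank, let $\cC$ have an interior point, and let $\alpha\in(0,1]$. If $v_\Theta>0$ on $\cB$ for all $\Theta\in\cC(\alpha)$, then there is a certificate of degree at most $(1+3(D+1)^{3/2}/\sqrt\alpha)\deg G$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Assume \eqref{inward}. By \eqref{inM}, $v_\Theta(x)$ takes the same values on $\cC\times\cB$ as on the compact set $\hat\cC\times\cB$. So \eqref{envelope} holds with a constant $c$, and with $\kappa$ the ratio of the largest to the smallest of these values. Both implications now follow from Theorem~\ref{th:main}.

(ii) Necessity follows by taking $u=K(x)$. For sufficiency, fix $x\in\cB$. The function $\nabla h(x)^\top\Theta\phi(x,u)$ is affine in each of $\Theta$ and $u$. Its infimum over $u$ is negative and upper semicontinuous on the compact set $\cC$, so the supremum of this infimum over $\cC$ is negative. By the minimax theorem \cite{sion}, a single input $u_x$ works for all $\Theta\in\cC$, and it also works on a neighborhood of $x$. A partition of unity combines finitely many of these inputs into a continuous feedback satisfying \eqref{inward}. By compactness, a close enough polynomial approximation also satisfies \eqref{inward}, and (i) applies.

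(iii) Lemma~\ref{l:dil} with $\delta=0$ gives \eqref{envelope} with $\kappa=(D+1)(1+1/\alpha)$ and $\deg c\le\deg G$. Apply Theorem~\ref{th:main}(iii) and \eqref{alphadeg}.
\end{proof}

We now add safety constraints and pass to SOS conditions. As in \cite{jarvis,luppi}, given polynomials $\sigma_i$ and $\lambda\ge0$ define a safe set $\mathcal S:=\{x:\sigma_i(x)\le0,\ i=1,\dots,n_s\}$ and a family $\mathcal L_\theta:=\{x:\lambda(x)\le\theta\}$ that measures the size of $\cI$ from inside. The design program maximizes $\theta\ge0$ over polynomials $h,K,\eta,\mu_j,\beta_j$ and $\varsigma_0,\dots,\varsigma_{n_s}\in\Sigma$, subject to
\begin{subequations}\label{sos}
\begin{align}
&\eta\in\Sigma[h],\quad \begin{bmatrix}\beta_j&\mu_j^\top\\ \mu_j&\beta_jI\end{bmatrix}\in\Sigma[h]\ \ \forall j,\quad -1-\sum_j\big(\mu_j^\top\dot x^j+\sqrt\omega\beta_j\big)\in\Sigma[h],\label{sos:a}\\
&\sum_j\mu_j(\phi^j)^\top=\eta\,\nabla h\,\phi_K^\top,\label{sos:b}\\
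&\varsigma_0(\lambda-\theta)-h\in\Sigma,\qquad\varsigma_ih-\sigma_i\in\Sigma,\quad i=1,\dots,n_s.\label{sos:c}
\end{align}
\end{subequations}
Constraint \eqref{sos:c} is taken from \cite[Th.~2]{luppi} and does not involve the data.

\begin{theorem}[Data-driven safe control]\label{th:sos}\leavevmode
\begin{enumerate}
\item[(i)] At every feasible point of \eqref{sos}, $\cI$ is invariant for all consistent models and $\mathcal L_\theta\subseteq\cI\subseteq\mathcal S$.
\item[(ii)] Let the data have full rank and $\cB$ be bounded. Then \eqref{sos:a}--\eqref{sos:b} are feasible for a given $(h,K)$ if and only if \eqref{inward} holds.
\item[(iii)] Let the data have full rank, let $\cC$ have an interior point, and let $\alpha\in(0,1]$. Suppose that each $\Theta\in\cC(\alpha)$ satisfies the model-based condition $v_\Theta-\epsilon_\Theta\in\Sigma[h]_{k_0}$ for some $\epsilon_\Theta>0$. Then \eqref{sos:a}--\eqref{sos:b} are feasible with $\Sigma[h]_k$ in place of $\Sigma[h]$, for some
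\[
k\le2k_0+3g(D+1)^{3/2}/\sqrt\alpha,\qquad g:=\deg G .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Conditions \eqref{sos:a}--\eqref{sos:b} imply \eqref{cert}, so Theorem~\ref{th:main}(i) applies. By \eqref{sos:c}, $h\le\varsigma_0(\lambda-\theta)\le0$ on $\mathcal L_\theta$, and $\sigma_i\le\varsigma_ih\le0$ on $\cI$.

(ii) Feasibility implies \eqref{inward} as in (i). Conversely, assume \eqref{inward} and take the certificate \eqref{mult}. It satisfies \eqref{sos:b} by full rank. Scale it so that the left side of \eqref{cert:c} is below $-1$ on the compact set $\cB$. By Fact~\ref{f:sch}, the two scalar conditions in \eqref{sos:a} hold, and every $w_i$ lies in $\Sigma[h]$. The matrix condition follows because
\begin{equation}\label{arrow}
\begin{bmatrix}\beta_j&\mu_j^\top\\ \mu_j&\beta_jI\end{bmatrix}=\sum_iw_i\begin{bmatrix}|\mu_{ij}|&\mu_{ij}^\top\\ \mu_{ij}&|\mu_{ij}|I\end{bmatrix}
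\end{equation}
and the constant matrices on the right are positive semidefinite.

(iii) Let $\kappa:=(D+1)(1+1/\alpha)$, take $p$ from \eqref{pchoice}, and set $l:=2p-1$ and $k:=2k_0+(l-1)g$. The bound on $k$ follows from \eqref{alphadeg}. Take $c$ and $\varepsilon$ from Lemma~\ref{l:dil}, with $\delta>0$ so small that \eqref{epscond} holds. Choose a polytope $\cP\subseteq\cC(\delta)$ that contains $\cC$ in its interior. Define $w_i,\eta,R$ by \eqref{weights}, with $q$ from Lemma~\ref{l:uni}. Then \eqref{farkas} holds on $\R^n$.

By Lemma~\ref{l:dil} and the hypothesis, $v_\Theta-\varepsilon c$ and $c-v_\Theta$ lie in $\Sigma[h]_{k_0}$ for all $\Theta\in\cP$. Let $r_*>0$ be the minimum of $r$ on $[\varepsilon,1]$. On this interval, apply the odd case of Fact~\ref{f:luk} to $q$ and $r-r_*$, and the even case to $-q'$. Substituting $t=v_\Theta/c$ and clearing denominators gives
\[
c^lq(v_\Theta/c),\quad c^l\big(r(v_\Theta/c)-r_*\big),\quad -c^{l-1}q'(v_\Theta/c)\ \in\ \Sigma[h]_k\qquad\forall\Theta\in\cP .
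\]
In a finite-dimensional space, the mean of a probability distribution carried by a convex set lies in that set, whether or not the set is closed. Integrating over $\Theta$ thus shows that $w_i$, $\eta$ and $R-r_*\operatorname{vol}(\cP)c^l$ lie in $\Sigma[h]_k$.

The hypothesis at $\bar\Theta$ gives $c-\epsilon_0\in\Sigma[h]_{k_0}$ for some $\epsilon_0>0$. Since $l$ is odd, the univariate polynomial $(t^l-\epsilon_0^l)/(t-\epsilon_0)$ is nonnegative on $\R$, hence SOS. Therefore $c^l-\epsilon_0^l\in\Sigma[h]_k$, and
\[
R-\epsilon_1\in\Sigma[h]_k,\qquad \epsilon_1:=r_*\operatorname{vol}(\cP)\epsilon_0^l>0.
\]

Since $\cC$ lies in the interior of $\cP$, Lemma~\ref{l:dual} allows us to choose the $\mu_{ij}$ with $\hat b_i\le b_i$. For the multipliers \eqref{mult},
\[
-\epsilon_1-\sum_j\big(\mu_j^\top\dot x^j+\sqrt\omega\beta_j\big)=R-\epsilon_1+\sum_i(b_i-\hat b_i)w_i\in\Sigma[h]_k .
\]
Use \eqref{arrow} and divide all multipliers by $\epsilon_1$.
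\end{proof}

\begin{remark}
For given $(h,K)$ and $k$, conditions \eqref{sos:a}--\eqref{sos:b} form a semidefinite program whose polynomials depend on $x$ alone. For fixed $n$, its size in Theorem~\ref{th:sos}(iii) is polynomial in $T$, $N$, $g$, $k_0$ and $1/\alpha$. The joint search over $h$, $K$ and the multipliers is nonconvex, as it is in \cite{luppi}. We make no claim about the convergence of alternating schemes for it.
\end{remark}

\begin{remark}
A disturbance $|d|^2\le\omega$ acting in closed loop fits the same framework. Append $d$ as a column of $\Theta$, append $1$ to $\phi$ and $0$ to each $\phi^j$, and add one fictitious sample with regressor $e_{N+1}$ and derivative $0$. The consistent set becomes $\cC\times\{|d|^2\le\omega\}$. The proofs never use that the $\phi^j$ are values of $\phi$, so the converse and the degree bounds hold for this set with $D+n$ in place of $D$.
\end{remark}

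\section{Analytical example: an integrator with unknown drift}\label{sec:ex}

We show that \eqref{bound} has the right order. Consider
\[
\dot x=a+Bu,\qquad x,u\in\R^n,\quad n\ge2,
\]
so that $\phi=(1,u)$ and $\Theta=[a\ \ B]$. The true model is $\Theta_\star=[0\ \ I]$. We take $h:=(|x|^2-1)/2$, so that $\cB$ is the unit sphere.

Fix $\kappa>1$ and put $\rho_0:=(\kappa-1)/(\kappa+1)$. Since $1-\rho_0^2<4/\kappa$, we can pick $0<\rho_1<\rho<\rho_0$ with $1-\rho_1^2<4/\kappa$. Pick a finite symmetric family of unit vectors $\{\xi_j\}_{j\in J}$ so dense that the polytope $\mathcal A:=\{a:\xi_j^\top a\le\rho\ \forall j\in J\}$ lies in $\{|a|<\rho_0\}$. Finally, choose $\omega\ge64$ and then $U$ so large that
\begin{equation}\label{param}
\chi:=1-\frac{\sqrt n}U\ge\frac12,\qquad \chi\rho-\frac1{2\chi(\sqrt\omega-\rho)}\ge\rho_1,\qquad \max_{a\in\mathcal A}|a|+\frac{\sqrt n(\sqrt\omega+1)}{U}<\rho_0 .
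\end{equation}
The experiment has two groups of samples. They can be taken along one trajectory, because $\phi$ does not depend on $x$.
\begin{itemize}
\item For each $j\in J$, one sample has $u=0$ and $d^j=-(\sqrt\omega-\rho)\xi_j$. These samples allow every $|a|\le\rho$ and force $a\in\mathcal A$.
\item For each $i=1,\dots,n$, two samples have $u=Ue_i$ and $d=\pm\sqrt\omega\,e_1$. They force $a+UBe_i=Ue_i$.
\end{itemize}
The data have full rank. The consistent models are $\Theta(a):=[a\ \ I-a\mathbf 1^\top/U]$, with $a$ ranging over the set allowed by the first group. Hence $D=n$.

By \eqref{param}, $|a|+\|B-I\|<\rho_0$ on $\cC$. For $K(x)=-x$ we have $v_\Theta=x^\top Bx-a^\top x\in[1-\rho_0,1+\rho_0]$ on $\cB$. Thus \eqref{envelope} holds with $c=1+\rho_0$, the given $\kappa$, and $g=2$.

The lower bound rests on the fact that a nonnegative polynomial of low degree cannot concentrate near a point of the sphere. This is a form of the spherical uncertainty principle \cite{rosler}, and we recall its proof. Integrals are over the unit sphere.

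\begin{lemma}\label{l:sphere}
Let $f\in\Pi$ have degree at most $k$, be nonnegative on the unit sphere, and satisfy $\int f=1$. For a unit vector $\xi$, put $t:=\xi^\top x$ and $\bar t:=\int tf$. Then $1-\bar t^{\,2}\ge(n-1)^2/(k+n)^2$.
\end{lemma}

\begin{proof}
Averaging $f$ over the orthogonal maps that fix $\xi$ preserves the hypotheses and $\bar t$. So we may assume that, on the sphere, $f$ is a polynomial in $t$ of degree at most $k$. Let $p:=\lceil k/2\rceil$. Fact~\ref{f:luk} and $1-t^2=|x-t\xi|^2$ give $f=\sum_if_i^2$ on the sphere, with $\deg f_i\le p$.

For the spherical gradient and Laplacian, $|\nabla t|^2=1-t^2$ and $-\Delta t=(n-1)t$. Expansion in spherical harmonics gives $\int|\nabla f_i|^2\le p(p+n-2)\int f_i^2$. Integration by parts and the Cauchy--Schwarz inequality then yield
\[
(n-1)^2\bar t^{\,2}=\Big(2\sum_i\int f_i\,\nabla t\cdot\nabla f_i\Big)^2\le4p(p+n-2)\int(1-t^2)f\le4p(p+n-2)(1-\bar t^{\,2}).
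\]
Hence $(n-1)^2\le(1-\bar t^{\,2})(2p+n-1)^2$. The claim follows from $2p\le k+1$.
\end{proof}

\begin{theorem}[Lower bound on the degree]\label{th:low}
For the data and the $h$ above, let $K$ be any polynomial feedback with $|K|\le1$ on $\cB$. Every certificate for $(h,K)$ has degree
\[
k>\tfrac12(n-1)\sqrt\kappa-n .
\]
\end{theorem}

\begin{proof}
Fix $x\in\cB$. Multiply \eqref{cert:b} on the right by the column $(1,-\mathbf 1/U)$, which is orthogonal to the regressors of the second group. This gives $\sum_{j\in J}\mu_j=\eta(1-\mathbf 1^\top K/U)x$, so
\begin{equation}\label{low1}
\sum_{j\in J}x^\top\mu_j\ge\chi\eta .
\end{equation}
The inner product of \eqref{cert:b} with $\Theta_\star$ gives $\sum_j\mu_j^\top(\dot x^j-d^j)=\eta x^\top K\ge-\eta$. By \eqref{cert:c}, $\sum_j(\mu_j^\top d^j+\sqrt\omega\beta_j)<\eta$. Every term of this sum is nonnegative, so
\begin{equation}\label{low2}
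\sum_{j\in J}\big(\sqrt\omega\beta_j-(\sqrt\omega-\rho)\xi_j^\top\mu_j\big)<\eta .
\end{equation}

For $j\in J$, write $\mu_j=\beta_j(\xi_j+z)$ with $|\xi_j+z|\le1$. Then $\xi_j^\top z\le-|z|^2/2$, and therefore
\begin{align*}
x^\top\mu_j-\chi\big(\sqrt\omega\beta_j-(\sqrt\omega-\rho)\xi_j^\top\mu_j\big)
&\le\beta_j\Big(\xi_j^\top x-\chi\rho+|z|-\frac{\chi(\sqrt\omega-\rho)}2|z|^2\Big)\\
&\le\beta_j(\xi_j^\top x-\rho_1).
\end{align*}
The last step maximizes over $|z|$ and uses \eqref{param}. Summing over $J$ and using \eqref{low1}--\eqref{low2}, we obtain
\[
\sum_{j\in J}\beta_j(x)(\xi_j^\top x-\rho_1)>0\qquad\forall x\in\cB .
\]
After integration, some $j$ satisfies $\int\beta_j\,\xi_j^\top x>\rho_1\int\beta_j$, and in particular $\int\beta_j>0$. Lemma~\ref{l:sphere} applied to $\beta_j/\int\beta_j$ gives $(n-1)^2/(k+n)^2<1-\rho_1^2<4/\kappa$.
\end{proof}

For $K=-x$ and $\kappa\ge64$, Theorems~\ref{th:main} and~\ref{th:low} place the least degree of a certificate between $D\sqrt\kappa/8$ and $6D\sqrt\kappa$.

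\begin{remark}
The exponent of $\alpha$ in Corollary~\ref{cor}(iii) and Theorem~\ref{th:sos}(iii) is also optimal. Take $\kappa=1+2/\alpha$, so that $(1+\alpha)\rho_0=1$, and set $d=0$ in the second group. Now $\cC$ has an interior point and is symmetric about $\Theta_\star$. Every column of $B-I$ has norm at most $(\sqrt\omega+1)/U$ on $\cC$, so \eqref{param} gives $|a|+\|B-I\|<1$ on $\cC(\alpha)$. For $K=-x$ and $a=|a|\xi$ with $|\xi|=1$, we have, up to a constant multiple of $h$,
\[
v_\Theta=\tfrac12|a|\,|x-\xi|^2+x^\top\big(B-I+\|B-I\|I\big)x+1-|a|-\|B-I\| .
\]
Thus the hypothesis of Theorem~\ref{th:sos}(iii) holds with $k_0=2$. The proof of Theorem~\ref{th:low} applies unchanged, and every certificate has degree greater than $(n-1)/\sqrt{2\alpha}-n$.
\end{remark}

\begin{remark}
The implication in Theorem~\ref{th:main}(ii) cannot be reversed. For the original data with $\kappa<1+1/n$, Theorem~\ref{th:main}(iii) with $p=1$ gives a certificate of degree at most $2$ for $K=-x$. Yet \eqref{src1}--\eqref{src2} have no solution, of any degree, with this $h$ and $|K|\le1$ on $\cB$.

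Indeed, suppose they had one. The trace of $\sum_j\tau_jd^j(d^j)^\top$ is at most $\omega\sum_j\tau_j$, so some unit vector $\xi$ satisfies $\sum_j\tau_j(\xi^\top d^j)^2\le\frac\omega n\sum_j\tau_j$. Put $a:=(1-n^{-1/2})\sqrt\omega\,\xi$ and $y:=\Theta(a)^\top\xi$. The number $y^\top\phi^j-\xi^\top\dot x^j$ equals $|a|-\xi^\top d^j$ for $j\in J$, and $-\xi^\top d^j$ otherwise. Minkowski's inequality gives $Q(\xi,y)\le0$. At $x=\xi$, however, $\phi_K^\top y\ge\chi|a|-1>0$, which contradicts \eqref{src3}.
\end{remark}

\section{Conclusions}

Working with the exact set of consistent models gives an invariance condition that contains the one in \cite{luppi}. When $\{h=0\}$ is bounded, it is equivalent to all consistent models pointing strictly inward. The degree of its multipliers depends on the data only through $D$ and $\kappa$, and the order $D\sqrt\kappa$ cannot be improved in general.

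Some questions remain. We have not shown that the factor $g$, or the power $D^{3/2}$ in the dilation bounds, is necessary. For unbounded $\{h=0\}$, the converse requires a uniform relative margin. The numerical performance of the program \eqref{sos} has yet to be tested.

\end{document}
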